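# Connected Subgraphs on at Most k Nodes with Weights of Either Sign

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of a connected subgraph on at most $k$ nodes in an $n$-node graph whose node weights may have either sign. Hochbaum and Pathria left its approximability open. For the maximum weight, we show that the trivial ratio $k$ is optimal up to a constant factor unless P = NP. Our main result is that the maximum *absolute* weight can nevertheless be approximated within $O(\log n\log\log n)$, on every graph, in deterministic polynomial time. The same ratio follows for the maximum weight when quality is measured on the scale from the worst feasible solution to the best. Neither of these two measures admits a constant ratio unless P = NP, or a ratio $(\log n)^{1/2-\eta}$ unless NP has quasi-polynomial time algorithms.

## 0 Introduction

Let $G=(V,E)$ be a graph on $n$ nodes with rational node weights $w$ of arbitrary sign, and let $1\le k\le n$. A node set is *feasible* if it is empty or induces a connected subgraph on at most $k$ nodes. Write MAX and MIN for the largest and smallest total weight $w(S)$ of a feasible set $S$, and put $\mathrm{ABS}=\max\{\mathrm{MAX},-\mathrm{MIN}\}$.

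Hochbaum and Pathria [HP94] met this problem in off-shore oil drilling, where each site brings a gain or a loss and the chosen sites must be contiguous. They solved it on trees. Their approximation algorithms for general graphs have ratio $k$, and assume non-negative weights and exactly $k$ nodes. They closed by asking for hardness and approximation results for up to $k$ nodes and arbitrary signs. The case $k=n$ is now called *Maximum-Weight Connected Subgraph* [EK14], and is the node-weighted form of the *net worth* problem [JMP00].

With non-negative weights, MAX can be approximated within a constant [JMP00]. For net worth, constant ratios are known to be NP-hard ([FPS01]; see also [BHL13]). Recent progress with signed weights concerns exact algorithms of superpolynomial running time [Gas26], [HM26]. Prize-collecting algorithms such as those of [BHL13] control costs and gains separately, which says little when the two nearly cancel.

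We consider three senses in which a feasible set $S$ may have ratio $\alpha\ge1$:

- *ordinary*: $w(S)\ge \mathrm{MAX}/\alpha$;
- *two-sided*: $|w(S)|\ge \mathrm{ABS}/\alpha$;
- *range*: $w(S)-\mathrm{MIN}\ge(\mathrm{MAX}-\mathrm{MIN})/\alpha$.

The second suits the search for a connected region that deviates strongly in either direction. The third, also called the differential ratio, is the classical measure for objectives with no natural zero [Zem81]. Our results are as follows.

| Measure | Achieved in polynomial time | Not achievable in polynomial time |
|---|---|---|
| ordinary | $k$ (trivial) | $o(k)$, unless P = NP |
| two-sided, range | $O(\log n\log\log n)$, and $O(\log n)$ if $k=n$ | $O(1)$, unless P = NP; $(\log n)^{1/2-\eta}$, unless NP is in quasi-polynomial time |

We know of no earlier polylogarithmic guarantee for signed weights on general graphs in any of these measures.

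The algorithm rests on one observation. If an optimal set is completed to a subtree of a spanning tree, then the added nodes form disjoint tree paths, each adjacent to the optimal set. Either the subtree has large absolute weight, or these paths together do. In the second case we need only find some connected set from which many heavy pieces hang. Its own weight is irrelevant, since it cancels when we compare the set with and without the pieces. This lets us use an algorithm for non-negative weights.

Section 1 proves the lower bounds. Section 2 develops tools on trees, Section 3 gives the algorithm, and Section 4 is a summary.

## 1 Problem Complexity

### 1.1 The Ordinary Ratio

The better of the empty set and a heaviest node has ordinary ratio $k$. This is optimal up to a constant.

**Theorem 1.1** *There is a constant $\gamma>0$ such that it is NP-hard to distinguish $\mathrm{MAX}\le1$ from $\mathrm{MAX}\ge\gamma k$, even on bipartite graphs with $k=n$.*

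**Proof:** By [Pet94], there are constants $B$ and $\epsilon>0$ for which the following is NP-hard. Given a family of triples on $3q$ elements, each element in at most $B$ triples, distinguish whether there are $q$ disjoint triples or at most $(1-\epsilon)q$.

Take the incidence graph, with weight $1$ on elements and $-2$ on triples. Add a hub of weight $-(1-\epsilon)q$ adjacent to all triples. Then $n\le(B+4)q$, and $q$ disjoint triples yield a connected set of weight $\epsilon q$.

Suppose instead that at most $(1-\epsilon)q$ triples are disjoint, and consider a connected set with $j$ triples. If it omits the hub, it contains at most $2j+1$ elements, so its weight is at most $1$. If it contains the hub, list its triples in any order. Those that bring three new elements are pairwise disjoint. So the set has at most $2j+(1-\epsilon)q$ elements and weight at most $0$. ■

### 1.2 The Two-Sided and Range Ratios

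**Theorem 1.2** *Even for $k=n$, no polynomial time algorithm has a constant two-sided or range ratio unless P = NP. For any fixed $0<\eta<1/2$, none has two-sided or range ratio $(\log n)^{1/2-\eta}$ unless NP is contained in deterministic quasi-polynomial time.*

We compose the conflict graph of [FGL+96] with itself recursively. Recursive composition as a source of polylogarithmic hardness goes back to [HK03].

**Proof:** We use the following theorem of [ST00]. For each fixed integer $p\ge2$, satisfiability of formulas of size $M$ has a non-adaptive verifier with these properties:

- it uses $O(\log M)$ random bits and reads $p^2+2p$ proof bits;
- it accepts at most $2^{2p}$ answers for each random string;
- it has completeness at least $1/2$ and soundness at most $2^{1-p^2}$.

Repeat it $j$ times independently. There are now $R=M^{O(j)}$ random strings, at most $q=j(p^2+2p)$ queries, and at most $\phi=2^{2pj}$ accepted answers per string. The completeness is at least $c=2^{-j}$ and the soundness is at most $s=2^{j(1-p^2)}$. Put $Q=q\phi$.

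*Two auxiliary graphs.* A *view* is a random string together with an accepted assignment to the positions it reads. Let $N$ be the set of views, so $|N|\le\phi R$. For each position $i$ read by some view, let $N_i^0$ and $N_i^1$ be the views assigning it $0$ and $1$. Put $d_i=|N_i^0|+|N_i^1|$, so that $\sum_i d_i\le QR$.

For each $i$, join each view in $N_i^0$ to each view in $N_i^1$ by an edge of *mass* $1/(d_i\Lambda)$, where
$$\Lambda=\sum_i|N_i^0||N_i^1|/d_i\le QR .$$
The masses sum to $1$. (If there are no edges, one proof agrees with all views and we can decide the formula directly.) Let $\mu(A)$ be the total mass of the edges inside $A\subseteq N$.

If the formula is satisfiable, the views agreeing with a good proof form an independent set $I$ with $|I|\ge cR$. If it is not, then every $A\subseteq N$ satisfies
$$|A|/R\le s+Q\sqrt{\mu(A)}.\tag{1}$$
To see this, set each proof bit to its majority value within $A$, and let $m_i=\min\{|A\cap N_i^0|,|A\cap N_i^1|\}$. At most $sR$ views agree with this proof, so $|A|\le sR+\sum_i m_i$. By Cauchy–Schwarz,
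$$\Big(\sum_i m_i\Big)^2\le\sum_i d_i\cdot\sum_i\frac{m_i^2}{d_i}\le QR\cdot\Lambda\mu(A)\le(QR)^2\mu(A).$$

The second graph has a node set $N'$ of size $|N|$. It has one edge of mass $|N|^{-2}$ for every ordered pair of nodes, loops included. Here $|A|/R\le\phi\sqrt{\mu(A)}$ for all $A\subseteq N'$, so (1) holds whatever the formula.

*The instance.* Let $G_0$ be a single root of weight $0$. The graph $G_i$ has a root of weight $0$ adjacent to all of $N\cup N'$. Nodes of $N$ weigh $-1/R$ and nodes of $N'$ weigh $1/R$. For each edge $e$ of either auxiliary graph, add a copy of $G_{i-1}$ with its weights multiplied by half the mass of $e$, and join the root of the copy to the ends of $e$. These multipliers sum to $1$. Our instance is $G_h$, with $h=(Q/s)^2$ and $k=n$.

If the formula is satisfiable, omit $I$ at every level and in every copy. Since $I$ is independent, what remains is connected. Hence $\mathrm{MAX}\ge ch$.

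If it is not, we show by induction that connected sets $S$ in $G_i$ weigh at most $g_i=s(h+2i)$. This is clear if $i=0$, or if $S$ lies within one copy of $G_{i-1}$. Otherwise let $A=N\setminus S$. The nodes of $S$ in $N\cup N'$ weigh at most $|A|/R$. The set $S$ misses the copies belonging to edges inside $A$, and meets each other copy in a connected or empty set. By (1),
$$w(S)\le s+Q\sqrt{\mu(A)}+g_{i-1}\Big(1-\frac{\mu(A)}2\Big)\le g_{i-1}+s+\frac{Q^2}{2g_{i-1}}\le g_i ,$$
where the last step uses $g_{i-1}\ge sh=Q^2/s$. Thus $\mathrm{MAX}\le3sh$. The same argument with $-w$ and $N'$ gives $\mathrm{MIN}\ge-3sh$ for every formula.

Consider an algorithm with two-sided or range ratio at most $c/(7s)=2^{j(p^2-2)}/7$. It returns a set with $|w(S)|\ge4sh$ if the formula is satisfiable, and with $|w(S)|\le3sh$ otherwise. So it decides satisfiability.

The instance has size $M^{O(jh)}$. Taking $p=2$ and $j$ a large constant proves the first claim. For the second, take $j=\lceil\log_2\log_2M\rceil$. Then $h=(\log M)^{2p^2+4p-2+o(1)}$, so $\log n\le(\log M)^{2p^2+4p}$ for large $M$, while $c/s\ge(\log_2 M)^{p^2-2}$. Now choose $p$ with $(p^2-2)/(2p^2+4p)>1/2-\eta$. ■

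The freedom to use fewer than $k$ nodes is essential to our positive result.

**Proposition 1.3** *Suppose that only connected sets of exactly $k$ nodes are feasible. For any fixed $0<\epsilon<1/3$, no polynomial time algorithm has range ratio $n^{1/3-\epsilon}$ unless P = NP.*

**Proof:** Take a graph with $\nu$ nodes and at least one edge. Replace each edge by $\nu+1$ paths of length two, and add a hub adjacent to the original nodes. Original nodes weigh $-1$ and all others $0$. Let $k=n-\nu$, and note that $n\le\nu^3$.

Omitting both ends of an edge would leave some middle node isolated. Conversely, any independent set can be omitted along with enough middle nodes. Hence the omitted original nodes form an independent set of size $w(S)-\mathrm{MIN}$, and $\mathrm{MAX}-\mathrm{MIN}$ is the independence number. That number is NP-hard to approximate within $\nu^{1-3\epsilon}$ [Zuc07]. ■

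## 2 Trees and Fans

Components can be treated separately, so from now on $G$ is connected. We also assume $n\ge3$ and $W=\max_v|w_v|>0$.

For a spanning tree $T$, let $\mathrm{ABS}(T)$ be the value of ABS with $T$ in place of $G$. The dynamic program of [HP94], applied to $w$ and to $-w$, finds a set attaining $\mathrm{ABS}(T)$ in $O(k^2n)$ arithmetic operations. Our task is therefore to construct a good spanning tree.

### 2.1 Large Subtrees

**Lemma 2.1** *Every subtree $X$ of $T$ satisfies $|w(X)|\le(1+4|X|/k)\,\mathrm{ABS}(T)$.*

**Proof:** Root $X$. While it has more than $k$ nodes, take a deepest node $v$ whose subtree has more than $k$ nodes. If the subtree of some child has at least $k/2$ nodes, remove it; this subtree is feasible. Otherwise remove subtrees of children with at least $k/2$ and fewer than $k$ nodes in total. Together with $v$ they form a feasible set, and $\{v\}$ is feasible too.

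Each step removes at least $k/2$ nodes, of total weight at most $2\,\mathrm{ABS}(T)$ in absolute value. The final remainder is feasible. ■

### 2.2 Fans

Fix a threshold $b>0$, and call a connected set $Y$ *heavy* if $|w(Y)|\ge b$. A *fan* consists of a non-empty connected *body* and pairwise disjoint heavy sets, its *legs*. Each leg is disjoint from the body and adjacent to it. All constructions in this section take polynomial time.

**Lemma 2.2** *From a fan with $p$ legs and $s$ nodes one can construct a spanning tree $T$ with*
$$\mathrm{ABS}(T)\ge\frac{pb}{4(1+4s/k)} .$$

**Proof:** Take spanning trees of the body and of each leg, and one edge from each leg to the body. Extend these to a spanning tree $T$. At least $p/2$ legs have the same sign. The body with these legs and the body alone are two subtrees whose weights differ by at least $pb/2$. Apply Lemma 2.1 to the one of larger absolute weight. ■

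We use the following count twice. If a non-empty set $Z$ of nodes of a tree contains all its leaves, then
$$\sum_{z\in Z}\deg(z)\le2|Z|-2.\tag{2}$$
Indeed, $\deg(v)-2$ sums to $-2$ over the tree and is non-negative outside $Z$.

**Lemma 2.3** *Given node-disjoint fans with $p_1,\dots,p_q$ legs and a connected set $X$ meeting each of them, one can construct a fan with at least $\sum_i(p_i-2)$ legs inside the union of $X$ and the fans.*

**Proof:** In the subgraph induced by this union, contract each fan to a node. Take a minimal tree joining the $q$ contracted nodes, and regard its edges as edges of $G$. Call a leg *spoiled* if it contains an end of one of these edges. By (2), at most $2q-2$ legs are spoiled.

The old bodies, the spoiled legs and the uncontracted nodes of the tree form a connected set. Make it the new body, and keep the remaining legs. ■

Let $F$ be a forest in a node-weighted graph. An *arm* at a node $z$ is a heavy path in $F-z$ whose first node is a neighbor of $z$ in $F$. Arms at different nodes may overlap.

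**Lemma 2.4** *Suppose each node $z$ of a set $Z$ is given $\pi(z)+2$ arms with distinct first nodes, where $\pi(z)\ge1$. Then one can construct node-disjoint fans inside the union of $Z$ and the arms, each containing a node of $Z$, whose numbers of legs satisfy $\sum_i(p_i-2)\ge\pi(Z)$.*

**Proof:** Let $Y$ be the subforest formed by $Z$, the arms, and the edges joining each arm to its node $z$. For a component $Y_i$, put $Z_i=Z\cap Y_i$, and let $B_i$ be the smallest subtree containing $Z_i$.

Consider the arms at nodes $z\in Z_i$ whose joining edge is not in $B_i$. They lie in distinct components of $Y_i-B_i$, so they are the legs of a fan with body $B_i$. By (2), their number is at least
$$\sum_{z\in Z_i}\big(\pi(z)+2-\deg_{B_i}(z)\big)\ge\pi(Z_i)+2 .\qquad■$$

## 3 Approximation Algorithm for General Graphs

### 3.1 The Initial Trees

Let $d_T(e)$ be the distance in $T$ between the ends of an edge $e$. For any connected graph with $n$ nodes and $m$ edges, Abraham and Neiman [AN19] construct in deterministic polynomial time a spanning tree with $\sum_e d_T(e)=O(m\log n\log\log n)$. The following consequence is standard (compare [AKPW95]).

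**Lemma 3.1** *For some $\sigma=O(\log n\log\log n)$, one can construct in polynomial time $n$ spanning trees such that every non-empty feasible set lies in a subtree with at most $\sigma k$ nodes of one of them.*

**Proof:** We build the trees one at a time. Let $\omega_e=\prod_T(1+d_T(e)/n)$, taken over the trees built so far, and let $p_e=\omega_e/\sum_f\omega_f$. Replace each edge $e$ by $\lceil mp_e\rceil$ paths of length two, and apply [AN19] to this graph, which has at most $4m$ edges.

The paths used in full define a spanning tree $T$ of $G$. The two edges of any path replacing $e$ have tree distances summing to at least $2d_T(e)$. Hence $\sum_ep_ed_T(e)\le\sigma_0$, where $\sigma_0=O(\log n\log\log n)$.

After $n$ rounds, $\sum_e\omega_e\le m(1+\sigma_0/n)^n$. Since $1+x\ge2^x$ on $[0,1]$, the average of $d_T(e)$ over the $n$ trees is at most $\sigma=\log_2m+2\sigma_0$ for every $e$. Now sum over the at most $k-1$ edges of a spanning tree of the feasible set. ■

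### 3.2 The Structure of an Optimal Solution

An *$(a,t,\ell)$-comb* for a spanning tree $T$ consists of a non-empty feasible set $S$ of $G$ and $t$ disjoint paths of $T$, its *teeth*. Each tooth $P$ is disjoint from $S$, has an end adjacent to $S$, has at most $\ell$ nodes, and satisfies $|w(P)|\ge a$.

**Lemma 3.2** *Suppose a set $S$ attaining ABS lies in a subtree of $T$ with at most $\sigma k$ nodes, where $\sigma\ge1$. Then either $\mathrm{ABS}(T)\ge\mathrm{ABS}/(10\sigma)$, or $T$ has an $(a,t,\ell)$-comb with*
$$ta=\Omega(\mathrm{ABS}/\log n)\quad\text{and}\quad ak/\ell\ge\mathrm{ABS}/(8\sigma),$$
*where $1\le t,\ell\le n$ and $a$ is a power of two in $[W/(8n),\,nW]$.*

**Proof:** Let $U$ be the smallest subtree containing $S$, rooted at a node of $S$. If $|w(U)|\ge\mathrm{ABS}/2$, Lemma 2.1 gives the first alternative. So assume the opposite, which implies $|w(U\setminus S)|>\mathrm{ABS}/2$.

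Every node of $U\setminus S$ has a child in $U$; choose one. These choices partition $U\setminus S$ into descending paths, each ending at a node whose chosen child is in $S$. Discard every path with
$$|w(P)|<\mathrm{ABS}\cdot\frac{|P|}{4|U|}.$$
The absolute weights of the remaining paths sum to more than $\mathrm{ABS}/4$, and each lies in $[W/(4n),nW]$.

Group these paths by the power of two $a$ with $a\le|w(P)|<2a$. There are $O(\log n)$ groups, so some group of $t$ paths has $ta=\Omega(\mathrm{ABS}/\log n)$. Its longest path was not discarded, so it has $\ell\le8\sigma ka/\mathrm{ABS}$ nodes. ■

We do not know $S$, but we can enumerate $a$, $t$ and $\ell$. The next two subsections prove that this is enough.

**Lemma 3.3** *Given $T,a,t,\ell$, one can construct in polynomial time at most three spanning trees with the following property. If $T$ has an $(a,t,\ell)$-comb, then one of them, $T'$, has*
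$$\mathrm{ABS}(T')=\Omega\!\left(\frac{ta}{1+t\ell/k}\right).$$

If $t<8$, take $T'=T$ and apply Lemma 2.1 to one tooth. So assume $t\ge8$, and put
$$b=a/16,\qquad t'=\lceil t/2\rceil,\qquad s=k+t\ell .$$
By Lemma 2.2, it suffices to find a fan with $\Omega(t)$ legs and $O(s)$ nodes. We use the following subroutine.

**Quota:** *Given integer prizes between $0$ and $n$ on the nodes and a target $Q\ge1$, find a connected set of prize at least $Q$, if one exists, with at most twice the minimum number of nodes.*

This reduces to the 2-approximation for $k$-MST [Gar05], as in [JMP00]. Give the edges of $G$ length one, attach $n+1$ leaves by edges of length zero for each unit of prize, and ask for a tree on $(n+1)Q$ nodes.

We also use a simple observation.

> (∗) If a path has a final segment of absolute weight at least $2b$, then it has a heavy initial segment.

Indeed, either the whole path is heavy, or the part preceding that final segment is.

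### 3.3 Forks and Marks

A neighbor $u$ of $z$ in $T$ is *live at $z$* if it is the first node of an arm at $z$ in $T$ with at most $\ell$ nodes. A node with at least three live neighbors is a *fork*.

We next select disjoint connected sets called *marks*.

1. Every node with $|w_v|\ge2b$ is a mark by itself.
2. Delete these nodes and all forks from $T$, and keep an edge only if each end is live at the other. What remains has maximum degree two, so it consists of disjoint paths.
3. Scan each path from one end, closing a *block* as soon as its absolute weight reaches $2b$ and then starting a new one. The last block may stay unclosed. Every closed block with at most $\ell$ nodes is a mark.

Thus every mark has at most $\ell$ nodes and absolute weight at least $2b$.

**Claim 3.4** *Every tooth contains a fork or an entire mark.*

**Proof:** Let $P=v_1\dots v_p$ be a tooth with no fork and with $|w_v|<2b$ throughout. Let $v_1\dots v_i$ be its shortest initial segment of absolute weight at least $2b$, and let $v_j\dots v_p$ be its shortest such final segment. Both have absolute weight below $4b$.

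If $j\le i$, then $|w(P)|<2b+4b$, contradicting $|w(P)|\ge16b$. So $i<j$, and the middle part $P'=v_{i+1}\dots v_{j-1}$ has $|w(P')|>8b$. By (∗), applied in both directions, every edge of $P'$ is kept in step 2. Hence $P'$ is part of one scanned path.

A closed block has absolute weight below $4b$. Every other initial segment of a block has absolute weight below $2b$. If $P'$ contained no closed block, it would consist of a segment of one block, followed possibly by an unclosed initial segment of the next. This would give $|w(P')|<6b+2b$, a contradiction. So $P'$ contains a closed block, which has at most $\ell$ nodes and is a mark. ■

Hence at least $t'$ teeth contain forks, or at least $t'$ teeth contain marks. The algorithm tries both cases.

In the first case, give each fork prize one. The comb is a connected set with at most $s$ nodes and prize at least $t'$. So Quota returns a connected set $X$ with at most $2s$ nodes containing $t'$ forks. Give each of these forks three arms with distinct first nodes and at most $\ell$ nodes each. Lemmas 2.4 and 2.3 then yield a fan with at least $t'$ legs and at most $2s+3t'\ell=O(s)$ nodes.

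### 3.4 Collecting Marks

Suppose now that $t'$ teeth contain marks, and choose one mark in each. Let $H$ be obtained from $G$ by contracting every mark to a *marked node* of the same total weight.

Extend $S$ along each of these teeth, stopping just before the chosen mark. The resulting connected set is disjoint from all chosen marks and adjacent to each. So $H$ contains a tree $R$ with at most $s$ nodes in which the $t'$ chosen marks are leaves. We call these leaves *tips*. Every node of $R$ is the image of a node of the comb. Other nodes of $R$ may also be marked.

We now face a size-bounded version of the problem of finding a tree with many marked leaves. Without the size bound, a constant ratio is given in [GHK+18], where grouping by weight is also used to handle non-negative leaf weights. Our greedy forest follows the idea of the leafy forests of [LR98].

**The forest.** Put $L=16s/t'$, and start with an empty forest $F$ in $H$. Nodes outside $F$ have $\deg_F=0$. A *stem* at $z$ is a path of positive length from $z$ to a marked node, whose inner nodes are unmarked and whose nodes other than $z$ lie outside $F$. Repeat the following step as long as possible.

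> Choose a node $z$ and $\max\{1,\,3-\deg_F(z)\}$ stems at $z$, disjoint apart from $z$, with at most $2L$ edges in total. Add them to $F$.

For each $z$, such stems can be sought by a minimum cost flow with unit node capacities, cutting each path at its first marked node after $z$.

The graph $F$ remains a forest without isolated nodes, and all its leaves are marked. Each step involves at most four marked nodes. It raises the *prize* $\pi(z)=\max\{0,\deg_F(z)-2\}$ of its center $z$ by one.

**Claim 3.5** *At termination, $R$ contains at least $t'/16$ marked nodes of $F$.*

**Proof:** A *claw* is the subtree of $R$ spanned by three tips. Since tips are leaves of $R$, a claw consists of three paths from a common center.

Root $R$ at a node that is not a tip. Repeatedly take a deepest node with at least three remaining tips below it. Choose subtrees of its children that hold three or four tips in all, record a claw on three of those tips, and delete these subtrees. This gives at least $(t'-2)/4\ge t'/8$ edge-disjoint claws. Fewer than $s/L=t'/16$ of them have more than $L$ edges, so at least $t'/16$ have at most $L$. We assign a different marked node of $F\cap R$ to each such short claw $C$.

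The claw $C$ meets $F$, since otherwise a step would be possible at its center. If a tip of $C$ lies in $F$, assign that tip, which belongs to no other claw.

Otherwise walk in $C$ from a tip to a nearest node $y$ of $F$. The reversed walk begins with a stem at $y$ of length at most $L$. As no step is possible, $\deg_F(y)=1$, so $y$ is marked. Assign $y$ to $C$.

Two edge-disjoint subtrees of $R$ share at most one node. So if $y$ were assigned to two claws, their two stems would allow a step at $y$. ■

**Claim 3.6** *For every node $z$ of $F$ and every neighbor $u$ of $z$ in $F$, there is an arm at $z$ with first node $u$ that expands to $O(L+\ell)$ nodes of $G$.*

**Proof:** The edge $zu$ lies on a stem. If $u$ is on the side of the stem's last node, follow the stem to that node.

Otherwise follow the stem back to its origin $y$. If $y$ was in $F$ before the step that added this stem, then $y$ lies on an older stem, and we continue to the last node of that one. If not, we continue along another stem of the same step.

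In every case we obtain a path in $F-z$ from $u$ to a marked node, with at most $4L$ edges. Stop at its first marked node and apply (∗). ■

**Proof of Lemma 3.3, concluded:** Place the prize $\pi(z)$ of each node of $H$ on one node of its preimage in $G$. Let $Q=\lceil t'/64\rceil$.

By Claim 3.5, at least $Q$ steps involve a marked node of $R$. Choose $Q$ of them. The nodes of each expand to a connected set of $O(L+\ell)$ nodes of $G$ that meets the comb. The union of these sets with the comb is connected, has prize at least $Q$, and has $s+O(Q(L+\ell))=O(s)$ nodes.

Quota therefore returns a connected set $X$ of $G$ with $O(s)$ nodes and prize at least $Q$. Lower the prizes collected by $X$ until they sum to exactly $Q$. Let $Z$ consist of the corresponding nodes of $H$ whose prize is still positive.

Claim 3.6 supplies the at most $3Q$ arms needed to apply Lemma 2.4 in $H$. Expanding the marks gives disjoint fans in $G$, with $O(Q(L+\ell))=O(s)$ nodes in all, each of which meets $X$. By Lemma 2.3 we obtain a fan with at least $Q=\Omega(t)$ legs and $O(s)$ nodes. ■

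### 3.5 The Algorithm

```
1. Construct the spanning trees of Lemma 3.1.
2. For each such tree T, each power of two a in [W/(8n), nW],
   and all 1 <= t, l <= n, construct the trees of Lemma 3.3.
   Skip any case in which Quota has no solution.
3. Run the tree algorithm with w and -w on every tree constructed.
4. Return a set of largest absolute weight among those found.
```

**Theorem 3.7** *For every graph, arbitrary rational node weights and every $k$, this deterministic polynomial time algorithm returns a connected set $S$ of at most $k$ nodes with $|w(S)|\ge\mathrm{ABS}/\alpha$, where $\alpha=O(\log n\log\log n)$. If $k=n$, then $\alpha=O(\log n)$.*

**Proof:** There are polynomially many choices in step 2, and each takes polynomial time.

By Lemma 3.1, some initial tree satisfies the hypothesis of Lemma 3.2. In the first alternative of that lemma, this tree already gives ratio $10\sigma$. In the second, Lemma 3.3 gives a tree $T'$ with
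$$\mathrm{ABS}(T')=\Omega\big(\min\{ta,\ ak/\ell\}\big)=\Omega\big(\mathrm{ABS}/(\log n+\sigma)\big).$$
If $k=n$, every spanning tree satisfies the hypothesis with $\sigma=1$. ■

**Corollary 3.8** *With $\alpha$ as above, range ratio $2\alpha$ can be achieved in polynomial time. On instances with $-\mathrm{MIN}<\mathrm{MAX}/\alpha$, so can ordinary ratio $\alpha$.*

**Proof:** Let $S$ be the set of Theorem 3.7. Return $S$ if $w(S)>0$, and the empty set otherwise. In either case the returned weight exceeds MIN by at least $|w(S)|\ge(\mathrm{MAX}-\mathrm{MIN})/(2\alpha)$. Under the additional hypothesis we have $|w(S)|\ge\mathrm{MAX}/\alpha>-\mathrm{MIN}$, so $w(S)$ is positive. ■

## 4 Summary

We have answered the question of [HP94] on connected subgraphs with at most $k$ nodes and weights of either sign. First, the best ordinary ratio is $\Theta(k)$ unless P = NP. Second, the two-sided and range ratios are $O(\log n\log\log n)$ on every graph, and are attained by running the tree algorithm on suitably constructed spanning trees. Third, neither of these can be reduced to $(\log n)^{1/2-\eta}$ unless NP is in quasi-polynomial time.

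We have not determined the exponent of $\log n$, which our bounds place between $1/2$ and $1$. We also do not know whether a ratio polylogarithmic in $k$ alone is possible. Finally, Proposition 1.3 uses a value of $k$ close to $n$, and leaves open the range ratio for exactly $k$ nodes in a connected graph with $k\le n/2$.
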